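\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{intromain}{Theorem~\ref{thm:main}}
\newtheorem*{introsets}{Theorem~\ref{thm:sets}}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator*{\median}{median}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\tail}[1]{x_{\overline{[#1]}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Tight Joint Concentration Bounds for Count-Sketch}
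\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the joint distribution of the errors of Count-Sketch. For a
sketch of $x\in\R^n$ with $R$ rows, $k$ columns and fully random hash
functions, Minton and Price proved that each single error $\wh x_i-x_i$
has a Gaussian tail at scale $\sigma=\|\tail k\|_2/\sqrt{kR}$, down to
probability $e^{-\Omega(R)}$. Here $\tail k$ is $x$ with its $k$ largest
entries set to zero. We show that the same bound, with the same $\sigma$,
holds for $\ip a{\wh x-x}$ for \emph{every} $k$-sparse unit vector $a$,
once $R\gtrsim\log|\supp a|$. Applying the point bound to each coordinate
would lose a factor of $k$ in the squared error.

We also determine what happens beyond $k$ coordinates. Let
\[
\Gamma(m,t)=t+t\sqrt{m/k}+\frac{mt^2}{k^2R}.
\]
An $m$-sparse unit query with $m\le kR$ has squared error
$O(\sigma^2\Gamma(m,t))$, and a set of any size $m$ has total squared
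error $O(\sigma^2(m+\Gamma(m,t)))$, except with probability
$2e^{-t}+2me^{-\Omega(R)}$. Matching lower bounds show that all three
terms of $\Gamma$ are needed. The proof bounds the effect on the estimates
of an arbitrary change in the distribution of the hash functions, in terms
of its relative entropy.
\end{abstract}

\section{Introduction}

Count-Sketch~\cite{CCF02} compresses a vector $x\in\R^n$ into a small
table from which any coordinate can be estimated. Applications seldom stop
at one coordinate. They add up estimates over a group of keys, report a
list of heavy hitters, or apply a linear map to the estimates, as quantile
sketches do~\cite{BKMNS26}. The accuracy of these answers depends on the
joint distribution of the errors, and the errors are dependent because
they come from the same counters.

Each row $u\in[R]$ of the sketch has hash functions $h_u:[n]\to[k]$ and
$s_u:[n]\to\{\pm1\}$. Throughout, $k\ge2$ and all hash values are
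independent and uniform. The counters and the estimates are
\[
y_{u,v}=\sum_{i:\,h_u(i)=v}s_u(i)x_i,
\qquad
\wh x_i=\median_{u\in[R]}\,s_u(i)\,y_{u,h_u(i)}.
\]
Write $\tail k$ for $x$ with its $k$ entries of largest magnitude set to
zero, and put
\[
\mu=\|\tail k\|_2/\sqrt k,\qquad \sigma=\mu/\sqrt R .
\]
The classical analysis bounds each error by $O(\mu)$ with probability
$1-e^{-\Omega(R)}$. The main theorem of Minton and
Price~\cite[Theorem~4.1]{MP14} shows that a typical error is only
$O(\sigma)$: for each $i$ and each $t\le R$,
\begin{equation}\label{e:mp}
\Pr\big[(\wh x_i-x_i)^2>t\sigma^2\big]\le 2e^{-\Omega(t)}.
\end{equation}
They also give a matching lower bound for one coordinate. Later work
carried~\eqref{e:mp} over to private sketches~\cite{PT22} and to
pseudorandom hashing~\cite{KPTW23}, and studied point errors for Zipfian
inputs~\cite{AIV19} and for three rows~\cite{LPT21}.

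\paragraph{Our result.}
We show that~\eqref{e:mp} is the one-dimensional case of a bound that holds
in every sparse direction. Let $C$ and $c$ denote positive absolute
constants, and define
\[
\Gamma(m,t)=t+t\sqrt{m/k}+\frac{mt^2}{k^2R}.
\]

\newcommand{\maintext}{%
Let $1\le m\le kR$ be an integer, and let $a\in\R^n$ satisfy
$\|a\|_2\le1$ and $\|a\|_1\le\sqrt m$; for example, $a$ may be any unit
vector with at most $m$ nonzero entries. For every $t>0$,
\[
\Pr\big[\ip a{\wh x-x}^2>C\sigma^2\,\Gamma(m,t)\big]
\le 2e^{-t}+2|\supp a|\,e^{-cR}.
\]
In particular, if $m\le k$ and $R\ge C\log|\supp a|$, then for all
$0<t\le R$,
\[
\Pr\left[\ip a{\wh x-x}^2>\frac tR\cdot\frac{\|\tail k\|_2^2}{k}\right]
\le 2e^{-\Omega(t)}.
\]}
\begin{intromain}\maintext\end{intromain}

Taking $a$ to be a standard basis vector gives~\eqref{e:mp}, with no
condition on $R$. The same method bounds the total error on a set. The set
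may have any size, and it may be chosen after seeing the sketch.

\newcommand{\setstext}{%
Fix $U\subseteq[n]$, an integer $1\le m\le|U|$, and $t>0$. With probability
at least $1-e^{-t}$, every $S\subseteq U$ of size $m$ satisfies
\[
\sum_{i\in S}\min\{(\wh x_i-x_i)^2,\mu^2\}
\le C\sigma^2\Big(m\log\frac{e|U|}m+\Gamma(m,t)\Big).
\]}
\begin{introsets}\setstext\end{introsets}

The cap at $\mu^2$ has no effect unless some error in $U$ exceeds $\mu$,
which has probability at most $2|U|e^{-cR}$.

Theorem~\ref{thm:lower} shows that $\Gamma$ is the right function. For odd
$R$, the bound for a fixed set ($U=S$) is tight up to constants for all
$m$, $k$ and $t\ge1$, until it reaches the trivial value $m\mu^2$. The
bound for linear queries is tight for all $m\le kR$ when $R\ge C\log m$
and $1\le t\le cR$. So $k$ errors concentrate as if they were independent
Gaussians, and this fails for any asymptotically larger number.

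\paragraph{Implications.}
For a sum of $m\le k$ estimates, \eqref{e:mp} and the triangle inequality
give error $O(m\sigma)$. Theorem~\ref{thm:main} gives $O(\sqrt m\,\sigma)$
with a Gaussian tail. The closest earlier result we know is due to
Bul\'anek, Kumar, Meka, Nelson and Sarl\'os~\cite{BKMNS26}. They bound
pairwise correlations for a constant odd number $R\ge5$ of rows, and in our
notation obtain $\E\ip a{\wh x-x}^2\lesssim(1+m/k)\|x\|_1^2/k^2$.
Theorem~\ref{thm:main} replaces $\|x\|_1/k$ by the smaller quantity $\mu$
and $m/k$ by $\sqrt{m/k}$, gains the factor $1/R$, and gives exponential
tails. It needs logarithmically many rows, so it does not imply their bound
for constant $R$.

For a fixed set of $m\le k$ coordinates, Minton and Price prove total
squared error $O(m\sigma^2)$ with failure probability $O(m^{-d})$ for any
constant $d$~\cite[Theorem~6.5]{MP14}. Theorem~\ref{thm:sets} lowers this to
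$e^{-m}$, plus the probability that the classical bound fails on the set.
Their guarantee for compressible signals improves in the same way
(Corollary~\ref{cor:top}). Very small failure probabilities were known for
the number of errors above the classical scale $\mu$~\cite{GW18,LNW18}.
Theorem~\ref{thm:sets} reaches down to the scale $\mu/\sqrt R$.

\paragraph{Limitations.}
As in~\cite{MP14}, the hash functions are fully random. We make no attempt
to optimize constants. For linear queries with $m>kR$, the proof gives
Theorem~\ref{thm:main} with $mt/(k\sqrt R)$ added to $\Gamma$, and we do
not claim that this is tight. Finally, a failure term exponential in $R$
cannot be avoided for uncapped errors. If $x$ consists of $k$ ones and some
zeros, then $\sigma=0$, yet a zero coordinate is misestimated with
probability at least $(2e)^{-R}$.

\paragraph{Our techniques.}
We use Marton's transportation method~\cite{Mar86,BLM13}. Conditioning on
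an event of probability $e^{-t}$ gives the hash functions a distribution
$Q$ of relative entropy $t$. It therefore suffices to show that no such $Q$
can move the estimates far.

The main step concerns one row. A change of distribution can affect the row
errors in two ways. It can favor a particular sign or column for a
particular coordinate, and it then pays for each coordinate separately. It
can also change how many counters are close to zero, which affects all
coordinates at once but costs entropy proportional to $k$.
Lemma~\ref{lem:row} bounds the effect of every change of distribution by a
sum of these two kinds. Its proof separates the columns using an inequality
of Carlen, Lieb and Loss for permanents~\cite{CLL06}.

We then add up over the rows and pass to medians. The shared effect grows
with the probability that a counter is small, but so does the stability of
the median. To compare the two we use the observation of Minton and Price
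that a row error has a nonnegative Fourier transform. The lower bound
exhibits the shared effect directly, by pushing counters away from zero.

\section{Preliminaries}

\paragraph{Notation.}
We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also
$g\lesssim f$. The constants $C,c$ may change from line to line, while
$C_1,C_2,C_3$ are fixed. Logarithms are natural. The median of an even
number of values is the mean of the middle two. We let $P$ be the true
distribution of the hash functions, for one row or for all rows according
to context. Put
\[
w=\wh x-x,\qquad N=k\sqrt R,\qquad \xi_i=\min\{|x_i|,\mu\},
\]
and note that $\sigma N=k\mu$. If $|S|\le m$, then Cauchy--Schwarz gives
\begin{equation}\label{e:xi}
\sum_{i\in S}\xi_i\le\min\{m,k\}\,\mu+\sqrt m\,\|\tail k\|_2
\le2\mu\sqrt{mk}.
\end{equation}

The \emph{row errors} are $Z_{u,i}=s_u(i)y_{u,h_u(i)}-x_i$, so that
$w_i=\median_uZ_{u,i}$. When discussing one row we drop $u$. The
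\emph{content} of column $v$ is the vector $X^v\in\{0,\pm1\}^n$ with
$X^v_i=s(i)\one[h(i)=v]$. Let $X$ have the distribution of $X^1$. Its
entries are independent, symmetric, and nonzero with probability $1/k$.
Then $Y=\ip Xx$ is distributed as a counter, and $Y-X_ix_i$ is distributed
as $Z_i$. For $\tau\ge0$ define
\[
q_i(\tau)=\Pr[|Z_i|\le\tau],\qquad
\pi_i(\tau)=\Pr\big[|Y|\le|x_i|+\tau\big].
\]
For a sign $\zeta\in\{\pm1\}$, let $M_i(\tau,\zeta)$ be the number of rows
with $\zeta Z_{u,i}>\tau$. By symmetry each row is counted with probability
$(1-q_i(\tau))/2$, so Hoeffding's inequality gives
\begin{equation}\label{e:hoeff}
\Pr[M_i(\tau,\zeta)\ge R/2]\le e^{-Rq_i(\tau)^2/2}.
\end{equation}
If $|w_i|>\tau$, then $M_i(\tau,\zeta)\ge R/2$ for some $\zeta$.

When $\mu=0$ we have $q_i(0)\ge(1-1/k)^k\ge1/4$, and all our upper bounds
follow from~\eqref{e:hoeff}. We assume $\mu>0$ from now on.

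\paragraph{Relative entropy.}
Let $\KL(Q\|P)=\E_Q\log(dQ/dP)$. We use the chain rule and the following
standard inequalities, valid for any function $f$ and event $A$. The first
is the variational principle, and the other two follow from data
processing; see~\cite[Chapter~4]{BLM13} for background.
\begin{align}
\E_Qf&\le\KL(Q\|P)+\log\E_Pe^f,\label{e:dv}\\
\big(\sqrt{Q(A)}-\sqrt{P(A)}\big)^2&\le\KL(Q\|P),\label{e:hell}\\
Q(A)\log(1/P(A))&\le\KL(Q\|P)+\log2.\label{e:fano}
\end{align}

\begin{observation}\label{obs:tail}
If $\E_Qf\le L$ for every $Q$ with $\KL(Q\|P)\le t$, then
$P[f>L]\le e^{-t}$.
\end{observation}
\begin{proof}
Otherwise $Q=P[\,\cdot\mid f>L]$ has $\KL(Q\|P)\le t$ and $\E_Qf>L$.
\end{proof}

\section{Concentration Lemmas}

We begin with the probabilities $q_i$ and $\pi_i$. The first bound below,
and the Fourier argument behind both, come from~\cite{MP14}.

\begin{lemma}\label{lem:small}
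For $0<\tau\le\mu$ we have $q_i(\tau)\gtrsim\tau/\mu$ and
$\pi_i(\tau)\lesssim q_i(\tau)(1+\xi_i/\tau)$.
\end{lemma}
\begin{proof}
The characteristic function of $Z_i$ is
$\prod_{j\ne i}(1-\frac1k+\frac1k\cos\theta x_j)$, which is nonnegative
since $k\ge2$. The function $f(z)=\max\{1-|z|/\tau,0\}$ has a nonnegative,
integrable Fourier transform. Fourier inversion therefore gives
\[
\E f(Z_i-z)\le\E f(Z_i)\le q_i(\tau)\qquad\text{for all }z\in\R.
\]
As $f\ge1/2$ on $[-\tau/2,\tau/2]$, a closed interval of length $\tau$
contains $Z_i$ with probability at most $2q_i(\tau)$. A closed interval of
length $\ell\ge\tau$ thus contains $Z_i$ with probability at most
$4q_i(\tau)\ell/\tau$. The same holds for $Y$, which is distributed as
$Z_i$ plus an independent variable.

With probability at least $1/4$, none of the $k$ largest coordinates
contributes to $Z_i$. The contribution of the others is independent of this
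event and has second moment at most $\mu^2$. Hence
$\Pr[|Z_i|\le2\mu]\ge3/16$, and taking $\ell=4\mu$ proves the first bound.
Taking $\ell=2(|x_i|+\tau)$ proves the second when $|x_i|\le\mu$. When
$|x_i|>\mu$, use $\pi_i(\tau)\le1\lesssim q_i(\tau)\mu/\tau$.
\end{proof}

The columns of a row are dependent, since each coordinate lands in exactly
one of them. The next lemma removes this dependence at the cost of a
square. It is obtained from~\cite{CLL06} by the usual tensorization
argument.

\begin{lemma}\label{lem:columns}
For any functions $f_1,\dots,f_k:\{0,\pm1\}^n\to[0,\infty)$,
\[
\E\prod_{v=1}^kf_v(X^v)\le\prod_{v=1}^k\big(\E f_v(X)^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Theorem~1.1 of~\cite{CLL06} states that a $k\times k$ matrix $F$ with
columns $F_1,\dots,F_k$ satisfies
$|\perm F|\le k!\,k^{-k/2}\prod_v\|F_v\|_2$. For $n=1$, put $a_v=f_v(0)$ and
$b_v=(f_v(1)+f_v(-1))/2$, and take $F_v=(b_v,a_v,\dots,a_v)$. Then
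\[
\E\prod_vf_v(X^v)=\frac1k\sum_vb_v\prod_{v'\ne v}a_{v'}
=\frac{\perm F}{k!}
\le\prod_v\Big(\frac{b_v^2+(k-1)a_v^2}k\Big)^{1/2},
\]
and $b_v^2\le(f_v(1)^2+f_v(-1)^2)/2$ finishes this case. For $n>1$,
condition on the hash values of the first $n-1$ coordinates and apply the
case $n=1$ to the last one. Then apply the induction hypothesis to the
functions $(\E_{X_n}f_v^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Fix thresholds $\tau_i\ge0$ and signs $\zeta_i$. In one row, let
$B_i=\one[\zeta_iZ_i>\tau_i]$, and write $\pi_i=\pi_i(\tau_i)$. If
$\lambda\in\R^n$ has $\|\lambda\|_\infty\le1$ and $\|\lambda\|_1\le k$, then
\[
\log\E e^{\ip\lambda{B-\E B}}
\le C_1\Big(\|\lambda\|_2^2
+\frac1k\Big(\sum_i|\lambda_i|\sqrt{\pi_i}\Big)^2\Big).
\]
\end{lemma}
\begin{proof}
Grouping the coordinates by column gives
$\sum_i\lambda_i(B_i-\frac12)=\sum_v\Phi(X^v)$, where
\[
\Phi(X)=\sum_i\lambda_i|X_i|
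\Big(\one[\zeta_i(X_iY-x_i)>\tau_i]-\frac12\Big),\qquad Y=\ip Xx.
\]
Let $\psi(z)=e^z-1-z$. By Lemma~\ref{lem:columns}, the inequality
$\log z\le z-1$, and $\psi(z)\le\psi(|z|)$,
\begin{equation}\label{e:onecol}
\log\E e^{\ip\lambda{B-\E B}}
\le\frac k2\log\E e^{2\Phi}-k\,\E\Phi
\le\frac k2\,\E\psi(2|\Phi|).
\end{equation}

Put $r_i=|x_i|+\tau_i$, and relabel the coordinates so that
$r_1\ge\dots\ge r_n$. Suppose $X_i\ne0$. The parenthesis in the $i$th term
of $\Phi$ equals $\zeta_iX_i\sgn(Y)/2$ if $|Y|>r_i$, and it always differs
from that value by at most $1$. With $V=\sum_i\lambda_i\zeta_iX_i$, we get
\[
|\Phi|\le|V|+\sum_{i:\,r_i\ge|Y|}|\lambda_i||X_i|.
\]
The last sum runs over an initial segment of $[n]$. Hence
$|\Phi|\le|V|+W^*+G$, where
\[
W_j=\sum_{i\le j}|\lambda_i|\Big(|X_i|-\frac1k\Big),\qquad
W^*=\max_j|W_j|,\qquad
G=\frac1k\sum_i|\lambda_i|\,\one[|Y|\le r_i].
\]
It follows that $\psi(2|\Phi|)\le\psi(6|V|)+\psi(6W^*)+\psi(6G)$, and we
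bound these three terms.

Since $0\le G\le1$, the triangle inequality in $L^2$ gives
\[
\E\psi(6G)\lesssim\E G^2
\le k^{-2}\Big(\sum_i|\lambda_i|\sqrt{\pi_i}\Big)^2.
\]
Doob's inequality gives $\E(W^*)^\ell\le4\E|W_n|^\ell$ for every integer
$\ell\ge2$. Summing the power series of $\psi$, we get
$\E\psi(6W^*)\le4\E\psi(6|W_n|)$. Finally, let $H$ be $V$ or $W_n$. It is a
sum of independent centered terms bounded by $1$, with total variance at
most $\nu=\|\lambda\|_2^2/k\le1$. Since $\psi(6z)\le\psi(6)z^2$ for
$|z|\le1$, we have $\E e^{\pm6H}\le e^{\psi(6)\nu}$. Therefore
\[
\E\psi(6|H|)\le\E\big[e^{6H}+e^{-6H}-2\big]\lesssim\nu.
\]
Substituting these bounds in~\eqref{e:onecol} proves the lemma.
\end{proof}

We now come to the main lemma. The numbers $\delta_i$ in it measure the
effects on individual coordinates, and the other two terms measure the
shared effect.

\begin{lemma}\label{lem:row}
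Let $Q$ be any distribution of the hash functions of one row, and let
$\kappa=\KL(Q\|P)$. There is $\delta\in[0,1]^n$ with
$\|\delta\|_2\le C_2\sqrt\kappa$ such that, for all $i$, all $\tau\ge0$ and
both signs $\zeta$,
\begin{equation}\label{e:row}
\Big|Q[\zeta Z_i>\tau]-\frac{1-q_i(\tau)}2\Big|
\le\delta_i+C_2\sqrt{\frac{\kappa\,\pi_i(\tau)}k}+C_2\frac\kappa k.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\kappa>0$. Set $C_2=1+2C_1$, and let $\delta_i$ be the least
nonnegative number for which~\eqref{e:row} holds for all $\tau$ and $\zeta$.
Clearly $\delta_i\le1$. Both sides of~\eqref{e:row} take finitely many
values. So if $\delta_i>0$, some pair $(\tau_i,\zeta_i)$ gives equality. If
$\delta_i=0$, choose the pair arbitrarily. Define $B_i$ and $\pi_i$ as in
Lemma~\ref{lem:mgf}, and put $g_i=\sqrt{\kappa\pi_i/k}+\kappa/k$.

Suppose that $\|\delta\|_2>C_2\sqrt\kappa$. Let $\lambda_i$ have the sign of
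$\E_QB_i-\E_PB_i$ and magnitude $\theta\delta_i$, where $\theta>0$ is chosen
so that
\[
\sqrt\kappa\,\|\lambda\|_2+\sum_i|\lambda_i|g_i=\kappa.
\]
This equation implies
\[
\|\lambda\|_2^2\le\kappa,\qquad
\frac1k\Big(\sum_i|\lambda_i|\sqrt{\pi_i}\Big)^2\le\kappa,\qquad
\|\lambda\|_1\le k.
\]
It also implies $\theta\le\sqrt\kappa/\|\delta\|_2\le1$, so
$\|\lambda\|_\infty\le1$. By~\eqref{e:dv} and Lemma~\ref{lem:mgf},
$\ip\lambda{\E_QB-\E_PB}\le\kappa+2C_1\kappa=C_2\kappa$. But equality
in~\eqref{e:row} gives
\[
\ip\lambda{\E_QB-\E_PB}
=\|\lambda\|_2\|\delta\|_2+C_2\sum_i|\lambda_i|g_i>C_2\kappa,
\]
a contradiction.
\end{proof}

To pass from rows to medians, we need to know how a majority responds when
each bit is biased by an amount that may depend on the past.

\begin{lemma}\label{lem:maj}
Let $q\in[0,1]$ and $p=(1-q)/2$. Let $B_1,\dots,B_R$ be bits adapted to a
filtration, such that $B_u$ has conditional mean $p+\Delta_u$ given the
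past. Suppose $|\Delta_u|\le\alpha_u+\beta_u$, where
$\alpha_u,\beta_u\ge0$ are determined by the past. Let $M=\sum_uB_u$, let
$M_0$ be binomial with parameters $(R,p)$, and define
\[
A=\Big\{\sum_u(\alpha_u+\beta_u)>\frac{Rq}4\Big\},\qquad
\gamma^2=\E\sum_u\alpha_u^2+\frac1{\sqrt R}\,\E\sum_u\beta_u.
\]
\begin{enumerate}
\item[(a)] $\Pr[M\ge R/2\text{ and $A$ fails}]\le e^{-Rq^2/8}$.
\item[(b)] If $q\le1/2$, then for every integer $j\ge R/2$,
\[
\big|\Pr[M\ge j]-\Pr[M_0\ge j]\big|\le\Pr[A]+C\gamma e^{-Rq^2/32}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
On the event in (a), the martingale $\sum_u(B_u-p-\Delta_u)$ ends at $Rq/4$
or more. Each increment lies in an interval of length $1$ determined by the
past, so (a) is the Azuma--Hoeffding inequality.

For (b), put $\eta=e^{-Rq^2/32}$. If $\gamma\ge\eta$, then (a), applied to
both $M$ and $M_0$, bounds both probabilities by
$\Pr[A]+\eta^2\le\Pr[A]+\gamma\eta$. If $\gamma=0$, they are equal. So assume
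$0<\gamma<\eta$.

Since $p\in[1/4,1/2]$, we have
$\Pr[M_0=\ell]\lesssim R^{-1/2}e^{-(\ell-Rp)^2/(2R)}$. (Split the trials
into two halves. One half must deviate from its mean by at least
$|\ell-Rp|/2$, and the other takes any given value with probability
$O(R^{-1/2})$.) Together with Hoeffding's inequality, this shows that
\begin{equation}\label{e:binom}
\Pr[M_0=\ell]\lesssim\frac{\eta^2}{\sqrt R}
\quad\text{and}\quad
\Pr[M_0\ge\ell]\lesssim\eta^2
\qquad\text{for all }\ell\ge\frac R2-\sqrt R.
\end{equation}

Let $\Delta'_u$ be $\Delta_u$ clipped to $[-\alpha_u,\alpha_u]$. Using fresh
randomness, modify $B_u$ to a bit $B'_u$ that has conditional mean
$p+\Delta'_u$ and differs from $B_u$ with conditional probability
$|\Delta_u-\Delta'_u|\le\beta_u$. Let $M'=\sum_uB'_u$. A bit of mean
$p+\Delta$ has relative entropy at most $\Delta^2/(p(1-p))\le6\Delta^2$ with
respect to a bit of mean $p$. By the chain rule and Jensen's inequality,
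$(B'_u)_u$ has relative entropy at most $6\gamma^2$ with respect to $R$
independent bits of mean $p$. So~\eqref{e:hell} and~\eqref{e:binom} give
\begin{equation}\label{e:close}
\big|\Pr[M'\ge\ell]-\Pr[M_0\ge\ell]\big|
\lesssim\gamma(\eta+\gamma)\lesssim\gamma\eta
\qquad\text{for all }\ell\ge\frac R2-\sqrt R.
\end{equation}

Let $d=\lfloor\sqrt R\,\gamma/\eta\rfloor\le\sqrt R$. As
$\E|M-M'|\le\sqrt R\,\gamma^2$, Markov's inequality gives
$\Pr[|M-M'|\ge d+1]\le\gamma\eta$. Thus
\[
\Pr[M'\ge j+d]-\gamma\eta\le\Pr[M\ge j]\le\Pr[M'\ge j-d]+\gamma\eta.
\]
By~\eqref{e:close}, replacing $M'$ by $M_0$ on both sides costs
$O(\gamma\eta)$. By~\eqref{e:binom}, then replacing $j\pm d$ by $j$ costs
$O(d\eta^2/\sqrt R)=O(\gamma\eta)$.
\end{proof}

\section{Count-Sketch}\label{sec:cs}

Fix $t>0$ and a distribution $Q$ of the hash functions of all $R$ rows, with
$\KL(Q\|P)\le t$. The rows need not be independent under $Q$. Let $\kappa_u$
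be the relative entropy, with respect to $P$, of the conditional
distribution of row $u$ given the earlier rows. Let $(\delta_{u,i})_i$ be the
vector that Lemma~\ref{lem:row} provides for this conditional distribution.
Both are functions of the earlier rows. Define
\[
K=\sum_u\kappa_u,\qquad \Lambda_i=\Big(\sum_u\delta_{u,i}^2\Big)^{1/2}.
\]
The chain rule and Lemma~\ref{lem:row} give
\begin{equation}\label{e:budget}
\E_QK\le t,\qquad \sum_i\Lambda_i^2\le C_2^2K.
\end{equation}
For fixed $i$, $\tau$ and $\zeta$, the bits $\one[\zeta Z_{u,i}>\tau]$
satisfy the hypotheses of Lemma~\ref{lem:maj} under $Q$, with
\begin{equation}\label{e:ab}
q=q_i(\tau),\qquad
\alpha_u=\delta_{u,i}+C_2\sqrt{\kappa_u\pi_i(\tau)/k},\qquad
\beta_u=C_2\kappa_u/k.
\end{equation}
Their sum is $M_i(\tau,\zeta)$, which under $P$ is distributed as $M_0$.
Write $A_i(\tau)$ and $\gamma_i(\tau)$ for the corresponding $A$ and
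$\gamma$.

The following random variable measures how far $Q$ can displace the $i$th
estimate:
\[
D_i=C_3\,\sigma\left(\Lambda_i+\sqrt{\frac{K\xi_i}{k\mu}}+\frac KN\right).
\]
Its three terms produce the three terms of $\Gamma$.

\begin{lemma}\label{lem:drift}
If $C_3$ is a large enough constant, then the following hold.
\begin{enumerate}
\item[(a)] For every $m\ge1$,
$\E_Q\max_{|S|\le m}\|D_S\|_2\lesssim\sigma\sqrt{\Gamma(m,t)}$.
\item[(b)] For $0<\tau\le\mu$, the event $A_i(\tau)$ implies $D_i>\tau$.
\item[(c)] For $0<\tau\le\mu$,
$Q[D_i\le\tau<|w_i|]\le2e^{-c\tau^2/\sigma^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{e:xi} and~\eqref{e:budget}, every $S$ of size at most $m$ has
\[
\|D_S\|_2\lesssim
\sigma\Big(\sqrt K+\sqrt K\,(m/k)^{1/4}+\sqrt m\,K/N\Big).
\]
Since $\E_QK\le t$ and $\E_Q\sqrt K\le\sqrt t$, this proves (a).

For (b), let $q=q_i(\tau)$. Lemma~\ref{lem:small} gives
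$\sqrt R\,q\gtrsim\tau/\sigma$ and $\pi_i(\tau)\lesssim q(1+\xi_i/\tau)$.
Using Cauchy--Schwarz, and then these bounds and $\sigma N=k\mu$,
\begin{align*}
\frac1{Rq}\sum_u(\alpha_u+\beta_u)
&\lesssim\frac{\Lambda_i}{\sqrt R\,q}
+\sqrt{\frac{K\pi_i(\tau)}{kRq^2}}+\frac K{kRq}\\
&\lesssim\frac{\sigma\Lambda_i}\tau
+\sqrt{\frac{\sigma K}{\tau N}
+\frac{\sigma^2}{\tau^2}\cdot\frac{K\xi_i}{k\mu}}
+\frac{\sigma K}{\tau N}.
\end{align*}
The implied constants do not involve $C_3$. If $D_i\le\tau$, the last line is
$O(C_3^{-1/2})$. For large $C_3$ the left side is then at most $1/4$, so
$A_i(\tau)$ fails.

Part (c) follows from (b) and Lemma~\ref{lem:maj}(a), applied to both signs,
because $Rq^2\gtrsim\tau^2/\sigma^2$.
\end{proof}

A linear query also needs cancellation between coordinates, so we bound the
\emph{bias} of each error under $Q$. We do this for a clipped version of the
error. Let $\rho_i$ be the smaller of $\mu$ and
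$\min\{\tau\ge0:q_i(\tau)\ge1/2\}$. Let $\bar w_i$ be the median of the row
errors $Z_{u,i}$ after each has been clipped to $[-\rho_i,\rho_i]$. Then
$\bar w_i=w_i$ unless $M_i(\rho_i,\zeta)\ge R/2$ for some $\zeta$. By
Lemma~\ref{lem:small} we have $q_i(\rho_i)\gtrsim1$, so~\eqref{e:hoeff} gives
\begin{equation}\label{e:clip}
P[|w_i|>\mu]\le P[\bar w_i\ne w_i]\le2e^{-cR}.
\end{equation}

\begin{proposition}\label{prp:bias}
Every set $S$ of size at most $m$ satisfies
$\|\E_Q\bar w_S\|_2^2\lesssim\sigma^2(\Gamma(m,t)+mt/N)$.
\end{proposition}
\begin{proof}
Writing the middle order statistics as integrals of their level sets gives,
for either parity of $R$,
\[
\bar w_i=\frac12\sum_{\zeta=\pm1}\zeta\int_0^{\rho_i}
\Big(\one[M_i(\tau,\zeta)\ge R/2]+\one[M_i(\tau,\zeta)>R/2]\Big)\,d\tau.
\]
By symmetry $\E_P\bar w_i=0$. For $\tau<\rho_i$ we have $q_i(\tau)<1/2$, so
Lemma~\ref{lem:maj}(b) and Lemma~\ref{lem:drift}(b) give
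\begin{equation}\label{e:bias}
|\E_Q\bar w_i|\lesssim\int_0^{\rho_i}
\Big(Q[D_i>\tau]+\gamma_i(\tau)e^{-Rq_i(\tau)^2/32}\Big)\,d\tau.
\end{equation}
The first term integrates to at most $\E_QD_i$. For the second,
\eqref{e:budget}, \eqref{e:ab} and Lemma~\ref{lem:small} give
\[
\gamma_i(\tau)^2\lesssim\E_Q\Lambda_i^2+\frac{t\,\pi_i(\tau)}k+\frac tN
\lesssim\big(1+\sqrt R\,q_i(\tau)\big)
\Big(\E_Q\Lambda_i^2+\frac tN+\frac{t\xi_i}{N\tau}\Big).
\]
Moreover,
\[
\big(1+\sqrt R\,q_i(\tau)\big)^{1/2}e^{-Rq_i(\tau)^2/32}
\lesssim e^{-Rq_i(\tau)^2/64}\le e^{-c\tau^2/\sigma^2}.
\]
Over $(0,\infty)$, the integral of $e^{-c\tau^2/\sigma^2}$ is $O(\sigma)$, and
that of $\tau^{-1/2}e^{-c\tau^2/\sigma^2}$ is $O(\sqrt\sigma)$. Using
$\sigma N=k\mu$ again, \eqref{e:bias} becomes
\[
|\E_Q\bar w_i|\lesssim\E_QD_i
+\sigma\Big(\E_Q\Lambda_i^2+\frac tN+\frac{t\xi_i}{k\mu}\Big)^{1/2}.
\]
Now square and sum over $S$. The first term contributes at most
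$(\E_Q\|D_S\|_2)^2\lesssim\sigma^2\Gamma(m,t)$, by Jensen's inequality and
Lemma~\ref{lem:drift}(a). The second contributes
$O(\sigma^2(t+mt/N+t\sqrt{m/k}))$, by~\eqref{e:xi} and~\eqref{e:budget}.
\end{proof}

\begin{theorem}\label{thm:main}\maintext\end{theorem}
\begin{proof}
Since $m\le kR$, we have $mt/N\le t\sqrt{m/k}\le\Gamma(m,t)$. Sort the
coordinates by decreasing $|a_i|$ and cut them into consecutive blocks
$S_1,S_2,\dots$ of size $m$, the last possibly smaller. Then
$\|a_{S_{j+1}}\|_2\le\|a_{S_j}\|_1/\sqrt m$, so $\sum_j\|a_{S_j}\|_2\le2$.
For every $Q$ with $\KL(Q\|P)\le t$, Proposition~\ref{prp:bias} gives
\[
|\E_Q\ip a{\bar w}|\le\sum_j\|a_{S_j}\|_2\,\|\E_Q\bar w_{S_j}\|_2
\lesssim\sigma\sqrt{\Gamma(m,t)}.
\]
The definition of $\bar w$ does not involve $Q$. So
Observation~\ref{obs:tail}, applied to $\pm\ip a{\bar w}$, yields
\[
\Pr\big[\ip a{\bar w}^2>C\sigma^2\Gamma(m,t)\big]\le2e^{-t}.
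\]
The first claim follows from~\eqref{e:clip} and a union bound over $\supp a$.

For the second claim, note that
\begin{equation}\label{e:3t}
\Gamma(m,t)\le3t\qquad\text{when }m\le k\text{ and }t\le kR.
\end{equation}
Apply the first claim with $t/(3C)$ in place of $t$, where we may take
$C\ge1$. If $R$ is a large enough multiple of $\log|\supp a|$, then
$|\supp a|e^{-cR}\le e^{-cR/2}\le e^{-ct/2}$. The probability is then at most
$\min\{1,4e^{-c't}\}\le2e^{-c't/2}$ for an absolute constant $c'>0$.
\end{proof}

\section{Concentration for Sets}

The total error on a set involves only magnitudes, so Lemma~\ref{lem:drift}
is enough.

\begin{theorem}\label{thm:sets}\setstext\end{theorem}
\begin{proof}
Let $F$ be the maximum of $(\sum_{i\in S}\min\{w_i^2,\mu^2\})^{1/2}$ over
the sets $S\subseteq U$ of size $m$. Fix $Q$ with $\KL(Q\|P)\le t$, and define
$D_i$ as in Section~\ref{sec:cs}. With $c$ as in Lemma~\ref{lem:drift}(c),
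let $\tau_0=\sigma\sqrt{\log(|U|/m)/c}$ and
\[
J_i=\int_{\tau_0}^\infty2\tau\,
\one\big[D_i\le\tau<\min\{|w_i|,\mu\}\big]\,d\tau.
\]
Then $\min\{w_i^2,\mu^2\}\le\tau_0^2+D_i^2+J_i$, and so
\[
F\le\sqrt m\,\tau_0+\max_{|S|\le m}\|D_S\|_2
+\Big(\sum_{i\in U}J_i\Big)^{1/2}.
\]
By Lemma~\ref{lem:drift}(c),
\[
\E_QJ_i\le\int_{\tau_0}^\infty4\tau e^{-c\tau^2/\sigma^2}\,d\tau
=\frac{2\sigma^2}c\cdot\frac m{|U|}.
\]
Jensen's inequality and Lemma~\ref{lem:drift}(a) now give
$\E_QF\lesssim\sigma(m\log(e|U|/m)+\Gamma(m,t))^{1/2}$.
Observation~\ref{obs:tail} completes the proof.
\end{proof}

For at most $k$ coordinates, this is the tail bound of a chi-squared
variable.

\begin{corollary}\label{cor:chi}
For a fixed set $S$ of size $m\le k$ and every $t>0$,
\[
\Pr\Big[\|\wh x_S-x_S\|_2^2>C\sigma^2(m+t)
\ \text{ and }\ \|\wh x_S-x_S\|_\infty\le\mu\Big]\le e^{-t}.
\]
\end{corollary}
\begin{proof}
For $t\le kR$, use Theorem~\ref{thm:sets} with $U=S$, and~\eqref{e:3t}. For
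$t>kR$ the event is empty, since $t\sigma^2>m\mu^2$.
\end{proof}

\section{Concentration for Compressible Signals}

Suppose $|x_1|\ge|x_2|\ge\cdots$, and that we report the $\ell$ entries of
$\wh x$ of largest magnitude. Following~\cite{MP14}, we measure the error by
the distance from $x$ to a vector for which this report is exactly right.
The reduction to a fixed set in the next proof is also theirs.

\begin{corollary}\label{cor:top}
Suppose $2\ell\le\min\{k,n\}$ and $|x_\ell|-|x_{2\ell}|>2\mu$, and let
$t>0$. With probability at least $1-e^{-t}-2ne^{-cR}$, there is a vector
$x'$ whose $\ell$ largest entries agree with those of $\wh x$ in position
and value, and $\|x-x'\|_2^2\lesssim\sigma^2(\ell+t)$.
\end{corollary}
\begin{proof}
By~\eqref{e:clip} and Corollary~\ref{cor:chi}, with the stated probability
$\|w\|_\infty\le\mu$ and $\|w_{[2\ell]}\|_2^2\lesssim\sigma^2(\ell+t)$. Let
$x'=x+w_{[2\ell]}$. For $i\le\ell$ and $j>2\ell$,
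\[
|\wh x_i|\ge|x_\ell|-\mu>|x_{2\ell}|+\mu\ge\max\{|\wh x_j|,|x_j|\}.
\]
So both $\wh x$ and $x'$ have their $\ell$ largest entries in $[2\ell]$,
where they coincide.
\end{proof}

Under the decay condition
$|x_\ell|-|x_{2\ell}|\gtrsim\|\tail\ell\|_2/\sqrt\ell>0$
of~\cite[Theorem~7.1]{MP14}, the hypothesis holds for some $k=O(\ell)$.
Taking $t=\ell$ gives squared error $O(\|\tail\ell\|_2^2/R)$, as in that
theorem. The failure probability is now $e^{-\ell}+2ne^{-cR}$, in place of
$O(\ell^{-d})$.

\section{Lower Bounds on Linear and Set Queries}

One family of inputs accounts for all three terms of $\Gamma$. We only
consider $t\le R\min\{m,k\}$, because at that point $\sigma^2\Gamma(m,t)$ has
reached $m\mu^2$.

\begin{theorem}\label{thm:lower}
Let $R$ be odd, $k\ge2$, $m\ge1$ and $1\le t\le R\min\{m,k\}$. There are
$n$, a vector $x\in\R^n$ with $\mu>0$, and a set $S$ of size $m$ such that
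\[
\Pr\Big[\sum_{i\in S}\min\{(\wh x_i-x_i)^2,\mu^2\}
\ge c\sigma^2\big(m+\Gamma(m,t)\big)\Big]\ge e^{-Ct}.
\]
If $m\le kR$, then the unit vector $a=\one_S/\sqrt m$ also satisfies
\[
\Pr\big[\ip a{\wh x-x}^2\ge c\sigma^2\Gamma(m,t)\big]\ge e^{-Ct}.
\]
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma(m,t)$ and $b=\min\{1,\sqrt{k/m}\}$, so that
$mb^2=\min\{m,k\}$. Let $x$ equal $b$ on $S=[m]$ and $\sqrt{k/(n-m)}$
elsewhere. Then $\|x\|_2^2\le2k$, so $0<\mu^2\le2$ for large $n$.

As $n\to\infty$, the multivariate central limit theorem shows that the
contributions of the coordinates outside $S$ to the $kR$ counters converge
in distribution to independent standard Gaussians. These contributions are
independent of the hash values on $S$, and $w_S$ is a continuous function of
them. The events we use below are open conditions on $w_S$. By the
portmanteau theorem, for large $n$ each has at least half of its probability
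in the Gaussian limit. We may therefore work in the limit, and we let $P$ be
the joint distribution there of the hash values on $S$ and the counters.

For $i\in S$, the row error is now a standard Gaussian plus an independent
symmetric variable of variance at most $1$. Hence $q_i(\tau)\asymp\tau$ for
$0<\tau\le1$. For such $\tau$, the distribution function of a sample median
gives
\begin{equation}\label{e:med}
P[|w_i|\le\tau]
=\frac R{2^{R-1}}\binom{R-1}{(R-1)/2}
\int_0^{q_i(\tau)}(1-z^2)^{(R-1)/2}\,dz
\asymp\min\{1,\tau\sqrt R\}.
\end{equation}

\emph{Moving the counters.} The range of $t$ implies $\Gamma\le3mR$, so
$\eps=\sqrt{\Gamma/(4mR)}$ is at most $1$. Let $\phi$ be the function that
clips to $[-1,1]$, and let $T(y)=y+\eps\phi(y/b)$. Apply $T$ to every counter
that contains a coordinate of $S$, and call the resulting distribution $Q$.
Since $T$ is odd and increasing and $R$ is odd, this replaces $\wh x_i$ by
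$T(\wh x_i)$ for each $i\in S$. The new errors are
\begin{equation}\label{e:shift}
w'_i=w_i+\eps\,\phi(1+w_i/b).
\end{equation}

We claim that $\KL(Q\|P)\le2t$. Given the hash values on $S$, the counters
are independent Gaussians of variance $1$. For one such counter $Y$, a change
of variables shows that the relative entropy of $T(Y)$ with respect to $Y$ is
\[
\E\Big[(Y-\E Y)(T(Y)-Y)+\tfrac12(T(Y)-Y)^2-\log T'(Y)\Big].
\]
By Gaussian integration by parts, the first term has expectation
$\E[T'(Y)-1]$. Also $T'=1+\eps/b$ on $(-b,b)$, an interval of probability at
most $b$, and $T'=1$ outside it. The relative entropy is thus at most
\[
\frac{\eps^2}2+b\Big(\frac\eps b-\log\Big(1+\frac\eps b\Big)\Big)
\le\min\Big\{\frac{\eps^2}b,\,2\eps\Big\}.
\]
At most $Rmb^2\le Rk$ counters are moved, so
$\KL(Q\|P)\le\min\{b\Gamma/4,\,2Rk\eps\}$. If $t+t\sqrt{m/k}\ge\Gamma/2$, then
$\Gamma\le4t/b$, and the first of these bounds is at most $t$. Otherwise
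$\Gamma\le2mt^2/(k^2R)$, and the second is at most $2t$. This proves the
claim. By~\eqref{e:fano} and $t\ge1$, every event with $Q$-probability
$\Omega(1)$ has $P$-probability at least $e^{-Ct}$.

\emph{Sets.} If each of $m$ events has probability at least $1/2$, then with
probability at least $1/3$ at least $m/4$ of them occur. By~\eqref{e:shift},
$w_i\ge0$ implies $w'_i\ge\eps$. So the event that at least $m/4$ errors in
$S$ exceed $\eps/2$ has $Q$-probability at least $1/3$, and hence
$P$-probability at least $e^{-Ct}$. On this event, since $\mu^2\le2$ and
$\eps\le1$,
\[
\sum_{i\in S}\min\{w_i^2,\mu^2\}\gtrsim m\eps^2\mu^2\gtrsim\sigma^2\Gamma.
\]
Similarly, by~\eqref{e:med}, with $P$-probability at least $1/3$ at least
$m/4$ errors exceed $c/\sqrt R$ in magnitude. The sum is then
$\Omega(m\sigma^2)$. The larger of these two bounds gives the first claim.

\emph{Linear queries.} If $m\le kR$, then $b\ge1/\sqrt R$. The symmetry of
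$w_i$ and~\eqref{e:med} give
\[
\E_P\,\phi(1+w_i/b)=\tfrac12\E_P\big[1+\phi(1-|w_i|/b)\big]
\ge\tfrac12P[|w_i|\le b]\ge c_0
\]
for an absolute constant $c_0>0$. The average of $\phi(1+w_i/b)$ over $S$ is
at most $1$, so it exceeds $c_0/2$ with probability at least $c_0/2$. When it
does, \eqref{e:shift} gives $\ip a{w'}-\ip aw>c_0\eps\sqrt m/2$. Hence the
event $|\ip aw|>c_0\eps\sqrt m/4$ has probability at least $c_0/4$ under $P$
or under $Q$. In either case its $P$-probability is at least $e^{-Ct}$.
Finally, $m\eps^2=\Gamma/(4R)\ge\sigma^2\Gamma/8$.
\end{proof}

\end{document}
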